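\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of the Second-Order Converse for Classical Communication with Product Quantum Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a code operating near capacity is expected to resemble the capacity-achieving output. Aytekin, Nomeir, Hu and Ulukus studied this question for classical messages sent over finite-dimensional quantum channels. For non-vanishing error, their result rests on a second-order converse for deterministic codes with product codewords under the maximal error criterion, which they derive from tensorized quantum reverse hypercontractivity. We give a short direct proof of this converse, with the same constants. It uses the Cauchy--Schwarz inequality, the operator monotonicity and concavity of the logarithm, and one scalar differential inequality. It also avoids a step of the earlier derivation that applies reverse hypercontractivity in a range where that inequality fails. We include short proofs of the convergence of the output state in normalized relative entropy, for all capacity-achieving codes with vanishing error, and for capacity-achieving deterministic product codes with maximal error bounded away from one.
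\end{abstract}

\section{Introduction}
Han and Verd\'u \cite{han} showed that, on a discrete memoryless channel, a capacity-achieving code with vanishing error has an output distribution within relative entropy $o(n)$ of the optimal one. Shamai and Verd\'u \cite{shamai} went on to study the empirical distributions of such codes. Polyanskiy and Verd\'u \cite{polyanskiy} then allowed the error to be non-vanishing, for deterministic codes under the maximal error criterion. Fano's inequality loses a term of order $n$ in this regime and has to be replaced. Liu et al. \cite{liu} obtained a replacement that loses only $O(\sqrt n)$, by smoothing the decoder and applying reverse hypercontractivity.

Beigi et al. \cite{beigi} and Cheng et al. \cite{cheng} brought this technique to quantum channels. Following them, Aytekin et al. \cite[Theorem~2]{aytekin} state that a deterministic code with $M_n$ product codewords and maximal error $\epsilon$, over $n$ uses of a channel with output dimension $d$, satisfies
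\begin{align}
 \log M_n\leq I(M;B^n)+2\sqrt{n(d-1)L}+L, \label{main}
\end{align}
where $L=\log\frac1{1-\epsilon}$. This is the main technical result of \cite{aytekin}. Its derivation combines a variational formula for measured R\'enyi divergences, their comparison with Petz divergences, two uses of the Araki--Lieb--Thirring inequality, and tensorized reverse hypercontractivity for weighted Schatten norms. The last tool in turn rests on a quantum Stroock--Varopoulos inequality and a tensorized modified logarithmic Sobolev inequality \cite{beigi}. Moreover, it is applied with one negative and one positive exponent, and Wu \cite[Remark~5.4]{wu} has since shown that it fails in that range; see Remark~\ref{gap}.

In this paper, we prove \eqref{main} under the same hypotheses and without any of these tools. We purify the output of a codeword and add noise to the average output state, leaving the decoder unchanged. Since the average output is a mixture of product states, the resulting likelihood ratio operator obeys a quadratic differential inequality in the noise level of each site. A single Cauchy--Schwarz estimate then controls both its logarithm and its negative powers, and \eqref{main} follows by integration. The complete proof consists of Lemmas~\ref{cs} and~\ref{onesite} and the Appendix.

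Several ingredients come from earlier work. The noise map is the one that \cite{cheng,aytekin}, following \cite{liu}, apply to the decoder. The likelihood ratio is a relative modular operator, as in \cite{petz}. The sum of local projections that appears in our bound is also used by Beigi and Tomamichel \cite{blowup}, who obtain quantum blowing-up lemmas from it by polynomial approximation. Lemma~\ref{onesite} is an operator analogue of a transportation-information inequality \cite{glwy}, proved by a Hopf--Lax argument as in \cite{bgl}. The passage from such an inequality to an exponential moment is modeled on Herbst's argument and on the classical results of \cite{glww}.

\section{Problem Formulation}
All Hilbert spaces are finite-dimensional and all logarithms are natural. Identity factors in tensor products are often omitted. We fix a quantum channel $\mathcal N$ from $\mathcal H_A$ to $\mathcal H_B$, and write $d=|\mathcal H_B|$ and $\mathcal N^n=\mathcal N^{\otimes n}$.

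An $(n,M_n,\epsilon)$ code consists of states $\rho_1,\ldots,\rho_{M_n}$ on $\mathcal H_A^{\otimes n}$ and a decoding POVM $\{E_m\}$ on $\mathcal H_B^{\otimes n}$. For a randomized encoder, $\rho_m$ is the average input for message $m$. We write
\begin{align}
 \sigma_m=\mathcal N^n(\rho_m),\qquad \omega_n=\frac1{M_n}\sum_m\sigma_m,
\end{align}
and $p_m=\Tr(\sigma_mE_m)$. The maximal error criterion asks that $p_m\geq1-\epsilon$ for every $m$, and the average error criterion asks this only of the mean of the $p_m$. With $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, the mutual information between the uniform message $M$ and the output is
\begin{align}
 I(M;B^n)=\frac1{M_n}\sum_mD(\sigma_m\|\omega_n).
\end{align}

The Holevo quantity of an output ensemble $\{q_x,\tau_x\}$ is $\sum_xq_xD(\tau_x\|\sum_yq_y\tau_y)$. Let $\chi(\mathcal N^n)$ be its maximum over the output ensembles of $\mathcal N^n$, and let $\bar\omega_n$ be the average state of a maximizing ensemble. The capacity is $C(\mathcal N)=\lim_n\frac1n\chi(\mathcal N^n)$ \cite{wilde}.

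\begin{definition}[Good codes]
A sequence of $(n,M_n,\epsilon_n)$ codes is capacity-achieving if $\frac1n\log M_n\to C(\mathcal N)$. It is good if, in addition, $\epsilon_n\to0$.
\end{definition}

\begin{definition}[Block codes]
A deterministic block code assigns to each message one product state $\rho_m=\bigotimes_{i=1}^n\rho_{m,i}$. The factors may be mixed.
\end{definition}

\section{Preliminaries}
We use the following textbook facts. On states, $D$ is nonnegative and lower semicontinuous. The logarithm is operator monotone, and $V^\dagger(\log X)V\leq\log(V^\dagger XV)$ for every $X>0$ and every isometry $V$ (Jensen's operator inequality \cite{hansen}). Finally, for $X>0$ and $0<a<1$,
\begin{align}
 X^{-a}&=\frac{\sin\pi a}{\pi}\int_0^\infty s^{-a}(X+s)^{-1}\,ds, \label{power}\\
 \log X&=\int_0^\infty\big((1+s)^{-1}-(X+s)^{-1}\big)\,ds. \label{log}
\end{align}

The first lemma is the Cauchy--Schwarz estimate. A dot denotes the derivative in $t$.

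\begin{lemma}\label{cs}
Let $K>0$ be a fixed operator, and let $Y=Y(t)>0$, $0\leq t\leq T$, be continuously differentiable with
\begin{align}
 \dot Y\geq(Y-K)K^{-1}(Y-K). \label{riccati}
\end{align}
Then, for every fixed $0<a<\frac12$,
\begin{align}
 \frac{d}{dt}\log Y&\geq(\log Y-\log K)^2, \label{cslog}\\
 -\frac{d}{dt}Y^{-2a}&\geq2\pi\cot(\pi a)\,(Y^{-a}-K^{-a})^2. \label{cspower}
\end{align}
\end{lemma}
\begin{Proof}
Put $J_s=(Y+s)^{-1}$. For $0\leq a<\frac12$, consider the Hermitian operator
\begin{align}
 W&=\int_0^\infty s^{-a}\big((K+s)^{-1}-J_s\big)\,ds \nonumber\\
 &=\int_0^\infty s^{-a}(K+s)^{-1}(Y-K)J_s\,ds.
\end{align}
For any vectors $x,y$, the Cauchy--Schwarz inequality gives
\begin{align}
 |\langle y|W|x\rangle|^2&\leq\int_0^\infty\|K^{1/2}(K+s)^{-1}y\|^2\,ds \nonumber\\
 &\quad\times\int_0^\infty s^{-2a}\|K^{-1/2}(Y-K)J_sx\|^2\,ds.
\end{align}
The first integral equals $\|y\|^2$. Hence, by \eqref{riccati},
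\begin{align}
 W^2\leq\int_0^\infty s^{-2a}J_s\dot YJ_s\,ds=-\int_0^\infty s^{-2a}\dot J_s\,ds.
\end{align}
For $a=0$, this is \eqref{cslog} by \eqref{log}. For $a>0$, \eqref{power} shows that $W=\frac{\pi}{\sin\pi a}(K^{-a}-Y^{-a})$ and that the right side is $-\frac{\pi}{\sin2\pi a}\frac d{dt}Y^{-2a}$, which gives \eqref{cspower}.
\end{Proof}

The next lemma integrates \eqref{cslog} along a line segment.

\begin{lemma}\label{onesite}
In Lemma~\ref{cs}, let the space be $\mathcal H_1\otimes\mathcal H_2$, and let $K$ act only on $\mathcal H_2$. For a unit vector $\phi\in\mathcal H_1$, put
\begin{align}
 Q=I-|\phi\rangle\langle\phi|,\qquad \EE X=I_{\mathcal H_1}\otimes\langle\phi|X|\phi\rangle.
\end{align}
If $\EE Y(0)\leq K$, then for $0<t\leq T$,
\begin{align}
 \log Y(t)\geq\EE\log Y(0)-Q/t.
\end{align}
\end{lemma}
\begin{Proof}
Let $P=I-Q$ and $G_s=\log Y(s)-\log K$. For a vector $x$, let $x_s=Px+\frac stQx$. By \eqref{cslog} and completing the square,
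\begin{align}
 \frac d{ds}\langle x_s|G_s|x_s\rangle
 &\geq\|G_sx_s\|^2+\frac2t\operatorname{Re}\langle Qx|G_sx_s\rangle \nonumber\\
 &\geq-\|Qx\|^2/t^2.
\end{align}
Integrating over $[0,t]$ gives $G_t\geq PG_0P-Q/t$. Jensen's operator inequality and monotonicity give $\EE G_0\leq\log\EE Y(0)-\log K\leq0$. Since $\EE G_0$ commutes with $P$, we have $PG_0P=P\,\EE G_0\geq\EE G_0$. Thus $G_t\geq\EE G_0-Q/t$, and we add $\log K$ to both sides.
\end{Proof}

The last lemma goes back to Schumacher and Westmoreland \cite{optsig}. It is needed only to turn a converse into a statement about the output state.

\begin{lemma}\label{optimal}
Every code satisfies
\begin{align}
 D(\omega_n\|\bar\omega_n)\leq\chi(\mathcal N^n)-I(M;B^n).
\end{align}
\end{lemma}
\begin{Proof}
Mix the ensemble of the code and the maximizing ensemble with weights $\lambda$ and $1-\lambda$. The average state is $\tau_\lambda=\lambda\omega_n+(1-\lambda)\bar\omega_n$, and the Holevo quantity is
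\begin{align}
 &\lambda\big(I(M;B^n)+D(\omega_n\|\tau_\lambda)\big) \nonumber\\
 &\quad+(1-\lambda)\big(\chi(\mathcal N^n)+D(\bar\omega_n\|\tau_\lambda)\big).
\end{align}
This is at most $\chi(\mathcal N^n)$, so $I(M;B^n)+D(\omega_n\|\tau_\lambda)\leq\chi(\mathcal N^n)$. Let $\lambda\to0$ and use lower semicontinuity.
\end{Proof}

The same argument, with a second maximizing ensemble in place of the code, shows that $\bar\omega_n$ is unique.

\section{Results}
\subsection{Good Codes with Vanishing Error}
We first recover \cite[Theorem~1]{aytekin}, for which Fano's inequality suffices, as it does there.

\begin{theorem}\label{vanishing}
Every good code sequence, under either error criterion, satisfies $\frac1nD(\omega_n\|\bar\omega_n)\to0$. Entangled codewords and randomized encoders are allowed.
\end{theorem}
\begin{Proof}
The Holevo bound and Fano's inequality \cite{wilde} give $I(M;B^n)\geq(1-\epsilon_n)\log M_n-\log2$. Insert this in Lemma~\ref{optimal} and divide by $n$.
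\end{Proof}

\subsection{Block Codes with Non-Vanishing Error}
The following is \cite[Theorem~2]{aytekin}. Its new proof is given in the Appendix.

\begin{theorem}\label{secondorder}
Let $0\leq\epsilon<1$ and $L=\log\frac1{1-\epsilon}$. Every deterministic $(n,M_n,\epsilon)$ block code under the maximal error criterion satisfies
\begin{align}
 \log M_n\leq I(M;B^n)+2\sqrt{n(d-1)L}+L.
\end{align}
\end{theorem}

Combining it with Lemma~\ref{optimal} gives the output estimate.

\begin{corollary}\label{output}
Under the hypotheses of Theorem~\ref{secondorder},
\begin{align}
 D(\omega_n\|\bar\omega_n)&\leq\chi(\mathcal N^n)-\log M_n \nonumber\\
 &\quad+2\sqrt{n(d-1)L}+L. \label{outputbound}
\end{align}
In particular, $\frac1nD(\omega_n\|\bar\omega_n)\to0$ for every capacity-achieving sequence of deterministic block codes whose maximal error is bounded away from one.
\end{corollary}

\begin{remark}
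The limit contains \cite[Corollary~1]{aytekin}. The bound \eqref{outputbound} is \cite[Lemma~4]{aytekin} with the signs of the last two terms corrected. With the signs printed there, the right side would be negative for a noiseless bit channel with $M_n=2^n$ and $\epsilon>0$.
\end{remark}

\begin{remark}\label{gap}
Let $\|X\|_{p,\rho}=(\Tr|\rho^{1/(2p)}X\rho^{1/(2p)}|^p)^{1/p}$ and $\Phi_t(X)=e^{-t}X+(1-e^{-t})\Tr(\rho X)I$. The derivation in \cite{aytekin} uses $\|\Phi_t(E)\|_{p,\rho}\geq\|E\|_{q,\rho}$ with $-1<p<0<q<1$ and $t=\log\frac{1-p}{1-q}$. A variant of Wu's example \cite{wu} shows that this fails for all such exponents. Take $E=|+\rangle\langle+|$ and $\rho=\operatorname{diag}(1-\delta,\delta)$. As $\delta\to0$, the right side tends to $\langle0|E|0\rangle=\frac12$, while the left side tends to $\langle0|\Phi_t(E)^{-1}|0\rangle^{-1}=\frac12(1-e^{-2t})$. Our proof shows that Theorem~\ref{secondorder} holds nonetheless. We do not address the version for randomized encoders in \cite[Theorem~3]{cheng}.
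\end{remark}

\section{Appendix}
\subsection{Proof of Theorem~\ref{secondorder}}
The outputs are product states $\sigma_m=\bigotimes_i\sigma_{m,i}$. We may assume that every $\sigma_{m,i}$ is invertible and that $L>0$. Indeed, we can replace $\sigma_{m,i}$ by $(1-\delta)\sigma_{m,i}+\delta I/d$ and $1-\epsilon$ by $(1-\delta)^n(1-\epsilon)$, and let $\delta\to0$ at the end, since $I(M;B^n)$ is continuous in the states.

We will show that, for $0<\theta\leq\frac25$,
\begin{align}
 \log M_n\leq I(M;B^n)+n(d-1)\theta+L/\theta+L. \label{goal}
\end{align}
If $\sqrt L\leq\frac25\sqrt{n(d-1)}$, the theorem follows by taking $\theta=\sqrt{L/(n(d-1))}$. Otherwise it is trivial, because $M_ne^{-L}\leq\sum_m\Tr E_m=d^n$ and $n\log d\leq\frac45n(d-1)\leq2\sqrt{n(d-1)L}$.

For a state $\tau$ on $\mathcal H_B$ and $t\geq0$, put $\tau(t)=e^{-t}\tau+(1-e^{-t})I$. Then
\begin{align}
 \tau\leq\tau(t)\leq I,\qquad \dot\tau(t)=I-\tau(t). \label{noise}
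\end{align}
Choose $T$ with $1-e^{-T}=\theta/2$. Let $\tilde\sigma_m=\bigotimes_i\sigma_{m,i}(T)$ and $\tilde\omega=\frac1{M_n}\sum_m\tilde\sigma_m$, so that
\begin{align}
 \Tr\tilde\sigma_m=\Tr\tilde\omega=\big(1+\tfrac{(d-1)\theta}2\big)^n\leq e^{n(d-1)\theta/2}. \label{traces}
\end{align}

Fix a message $m$. Diagonalize $\sigma_{m,i}=\sum_k\lambda_k|k\rangle\langle k|$, and let $\psi_i=\sum_k\sqrt{\lambda_k}|k\rangle|k\rangle$ be its purification on $B_iR_i$, where $R_i$ is a copy of the $i$th output $B_i$. Let $\psi=\bigotimes_i\psi_i$. For any $X$, and any $F$ that is diagonal in the chosen product basis,
\begin{align}
 \langle\psi|X_{B^n}\otimes F_{R^n}|\psi\rangle=\Tr(X\sigma_mF), \label{purification}
\end{align}
and likewise at each single site. Let $Q_i$ and $\EE_i$ be as in Lemma~\ref{onesite}, with $\phi=\psi_i$.

\emph{Step 1: The differential inequality.} For $(t_1,\ldots,t_n)\in[0,T]^n$, let $r_i=\sigma_{m,i}(T-t_i)$ act on $R_i$, let $r=\bigotimes_ir_i$, and define
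\begin{align}
 S=\frac1{M_n}\sum_{j=1}^{M_n}\bigotimes_{i=1}^n\sigma_{j,i}(t_i),\qquad Y=S\otimes r^{-1},
\end{align}
where $S$ acts on $B^n$. Thus $Y$ runs from $\omega_n\otimes\tilde\sigma_m^{-1}$ at $(0,\ldots,0)$ to $\tilde\omega\otimes\sigma_m^{-1}$ at $(T,\ldots,T)$. Let $S_i$ be obtained from $S$ by replacing the $i$th factor of every term by $I$, and put
\begin{align}
 K_i=S_i\otimes r_ir^{-1}.
\end{align}
This operator acts trivially on $B_iR_i$ and does not depend on $t_i$. Write $\partial_i=\partial/\partial t_i$. By \eqref{noise}, $\partial_iS=S_i-S$ and $\partial_ir^{-1}=(r_i^{-1}-I)r^{-1}$. Also $r_i\leq I$, and $S\leq S_i$, which implies $SS_i^{-1}S\leq S$. Therefore
\begin{align}
 \partial_iY&=S_i\otimes r^{-1}-2Y+S\otimes r_i^{-1}r^{-1} \nonumber\\
 &\geq K_i-2Y+YK_i^{-1}Y.
\end{align}
This is \eqref{riccati} in the variable $t_i$.

\emph{Step 2: The logarithm.} At $t_i=0$, \eqref{noise} and \eqref{purification} give, for every $j$,
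\begin{align}
 \langle\psi_i|\sigma_{j,i}\otimes r_i^{-1}|\psi_i\rangle
 =\Tr\big(\sigma_{j,i}\,\sigma_{m,i}\,\sigma_{m,i}(T)^{-1}\big)\leq1.
\end{align}
Hence $\EE_iY\leq K_i$ at $t_i=0$, whatever the other coordinates are, and Lemma~\ref{onesite} applies in each variable. We apply it for $i=1,\ldots,n$ in turn. Each $\EE_i$ preserves order and fixes $Q_l$ for $l\neq i$, so for $0<t\leq T$,
\begin{align}
 \log Y(t,\ldots,t)\geq-c_mI-\frac1t\sum_{i=1}^nQ_i, \label{transport}
\end{align}
where $c_m=-\langle\psi|\log Y(0,\ldots,0)|\psi\rangle$. By \eqref{purification},
\begin{align}
 c_m&=\Tr\sigma_m(\log\tilde\sigma_m-\log\omega_n) \nonumber\\
 &\leq D(\sigma_m\|\omega_n)+n(d-1)\theta/2, \label{cm}
\end{align}
where we used $D(\sigma_m\|\tilde\sigma_m/\Tr\tilde\sigma_m)\geq0$ and \eqref{traces}.

\emph{Step 3: A negative moment.} Now set $t_1=\cdots=t_n=t$, and let
\begin{align}
 a=1-e^{-t},\quad v=Y^{-a}\psi,\quad Z(t)=\langle\psi|Y^{-2a}|\psi\rangle.
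\end{align}
Since $Q_iK_i^{-a}\psi=K_i^{-a}Q_i\psi=0$, we have $\|Q_iv\|\leq\|(Y^{-a}-K_i^{-a})\psi\|$. For $t>0$, the chain rule, \eqref{transport} and \eqref{cspower} therefore give
\begin{align}
 \dot Z&=-2\dot a\,\langle v|\log Y|v\rangle+\sum_i\langle\psi|\partial_i(Y^{-2a})|\psi\rangle \nonumber\\
 &\leq2\dot a\,c_mZ+2\Big(\frac{\dot a}t-\pi\cot\pi a\Big)\sum_i\|Q_iv\|^2,
\end{align}
where $\partial_i$ is taken at fixed $a$. The last term is nonpositive. Indeed, $\sin\pi a\leq\pi a\leq\pi t$, and $a\leq\theta/2\leq\frac15$ gives
\begin{align}
 \dot a=1-a\leq1-\pi^2a^2/2\leq\cos\pi a.
\end{align}
Since $Z(0)=1$ and $2a(T)=\theta$, integration yields
\begin{align}
 \log Z(T)\leq\theta c_m. \label{moment}
\end{align}

\emph{Step 4: The decoder.} At $t=T$ we have $Y=\tilde\omega\otimes\sigma_m^{-1}$. Put $u=E_m\psi$. By \eqref{purification} and $E_m^2\leq E_m$,
\begin{align}
 \langle\psi|u\rangle=p_m,\quad \|u\|^2\leq p_m,\quad \langle u|Y|u\rangle\leq\Tr(\tilde\omega E_m).
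\end{align}
The Cauchy--Schwarz inequality and the concavity of the scalar function $x^\theta$ give
\begin{align}
 p_m^2&\leq Z(T)\,\langle u|Y^\theta|u\rangle \nonumber\\
 &\leq Z(T)\,p_m^{1-\theta}\big(\Tr(\tilde\omega E_m)\big)^\theta.
\end{align}
Using $p_m\geq e^{-L}$, \eqref{moment} and \eqref{cm}, we obtain
\begin{align}
 -L-L/\theta&\leq D(\sigma_m\|\omega_n)+n(d-1)\theta/2 \nonumber\\
 &\quad+\log\Tr(\tilde\omega E_m).
\end{align}
Finally, we average over $m$. The operator $\tilde\omega$ does not depend on $m$, and $\sum_mE_m=I$. By the concavity of the logarithm and \eqref{traces}, the average of the last term is at most
\begin{align}
 \log\frac{\Tr\tilde\omega}{M_n}\leq n(d-1)\theta/2-\log M_n.
\end{align}
This proves \eqref{goal}, and with it the theorem. \hfill$\blacksquare$

\end{document}
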